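# Tight Contention- and Failure-Adaptive Bounds for Deterministic Recoverable Mutual Exclusion with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recoverable lock provides mutual exclusion to processes that may crash and restart. Dhoked and Mittal constructed an $n$-process recoverable lock from compare-and-swap (CAS) and fetch-and-store (FAS) with $O(\min\{c,\sqrt{F+1},\log n/\log\log n\})$ remote memory references (RMRs) per passage. Here $c$ is the point contention of the request and $F$ is the number of recent failures.

We determine the optimal dependence on all three parameters for deterministic algorithms with unbounded memory. Let $\ell(x)$ be the least integer $d\ge2$ with $d^d\ge x$, which grows as $\log x/\log\log x$, and let $\alpha$ be the inverse Ackermann function. We give a lock from read, write, CAS and FAS in which a passage incurs
$$O\big(\ell(\min\{c,F\})+\min\{c,\ \alpha(\min\{F,n\})\}\big)$$
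RMRs, in both the cache-coherent and the distributed shared memory model. Apart from an additive $\alpha(n)$, the cost is thus sublogarithmic in the contention, however many failures occur. The lock does not reclaim memory. We also prove a matching lower bound, which holds even if fetch-and-increment is available. In particular, the inverse Ackermann term is necessary.

## 1 Introduction

The *recoverable mutual exclusion* (RME) problem of Golab and Ramaraju [10] asks for a lock that survives process crashes. A crash erases the private state of a process but leaves shared memory intact. The cost of a lock is the number of *remote memory references* (RMRs) in one passage through it.

Throughout, let
$$\ell(x)=\min\{d\in\mathbb N: d\ge 2,\ d^d\ge x\},$$
so that $\ell(x)=\Theta(\log x/\log\log x)$ for large $x$. With CAS and FAS, the worst-case cost for $n$ processes is $\Theta(\ell(n))$ [12, 5].

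An adaptive lock does better when few processes compete or few failures occur. Dhoked and Mittal [7] adapt to both quantities. Their dual adaptivity theorem, applied to an optimal base lock, gives $O(\min\{c,\sqrt{F+1},\ell(n)\})$ RMRs, where $c$ is the point contention of a request and $F$ is its failure-density. Under frequent failures this bound grows linearly in $c$, and it reaches the worst case once $\ell(n)$ processes compete. The same holds for the lock of Katzan and Morrison [14].

| Algorithm | Primitives besides read and write | RMRs per passage | Bounded number of variables |
|---|---|---|---|
| Jayanti, Jayanti and Joshi [12] | FAS | $O(\ell(n))$ | no |
| Katzan and Morrison [14], $\Theta(\log n)$-bit words | CAS, fetch-and-add | $O(\min\{c,\ell(n)\})$ | yes |
| Dhoked and Mittal [7] | CAS, FAS | $O(\min\{c,\sqrt{F+1},\ell(n)\})$ | if the base lock has one |
| This work | CAS, FAS | $O(\Phi(c,F,n))$ | no |

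### 1.1 Our Contributions

Let $\alpha$ be the inverse Ackermann function (Section 2.3), and put
$$\Phi(c,F,n)=\ell(\min\{c,F\})+\min\{c,\ \alpha(\min\{F,n\})\}.$$

Our first result is a deterministic lock with $O(\Phi(c,F,n))$ RMRs per passage (Theorem 5.10). It uses read, write, CAS and FAS, with unbounded arrays and counters. It satisfies bounded exit, bounded recovery, bounded critical section reentry, and the CI-FCFS fairness property of [7].

The bound is never asymptotically larger than that of [7], and it is always $O(\ell(c)+\alpha(n))$. For example, with $c=\log n$ and many failures, the cost drops from $\log n/\log\log n$ to $\log\log n/\log\log\log n$. Unlike [7], we do not bound the space used.

Our second result is that $\Phi$ is optimal, up to constants, for all values of the three parameters (Theorem 7.4). This holds for deterministic algorithms from read, write, CAS, FAS and fetch-and-increment, with any number of variables of any size. The first term of the lower bound is due to Chan and Woelfel [5]. The second is new: a fixed contention $c$ already forces $c-1$ RMRs when $n$ and $F$ are large enough, and the threshold has Ackermann growth in $c$.

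### 1.2 Organization of the Text

Section 2 gives the model. Sections 3 and 4 develop the components of the lock. Section 5 presents and analyzes the lock, and Section 6 treats fairness. Section 7 proves the lower bound. Section 8 discusses earlier work, and Section 9 concludes.

## 2 System Model and Problem Formulation

### 2.1 System model

There are $n$ deterministic asynchronous processes, which apply atomic instructions to shared variables. $\mathrm{CAS}(x,a,b)$ sets $x$ to $b$ if $x=a$. $\mathrm{FAS}(x,b)$ sets $x$ to $b$ and returns the old value. Fetch-and-increment (FAI) adds one and returns the old value; it appears only in the lower bound. Variables may be unbounded in number and size.

A process cycles through the segments NCS (non-critical section), Recover, Enter, CS (critical section) and Exit. A *failure*, or crash, resets the private state of one process and returns it to NCS.

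A *passage* runs from the start of Recover until Exit ends or the process fails. A *super-passage* is a maximal sequence of consecutive passages of one process in which only the last can be failure-free.

### 2.2 Problem definition

A history is *fair* if no process stops forever inside a super-passage. Critical sections are finite. We use the following properties [10, 7].

- **Mutual exclusion (ME).** No two processes are in CS together.
- **Starvation freedom (SF).** In an infinite fair history with finitely many failures in each super-passage, every super-passage completes. This formulation includes the usual requirement that Exit terminates.
- **Bounded critical section reentry (BCSR).** A process that fails in CS returns there within a bounded number of its own steps, unless it fails again.
- **Bounded exit (BE) and bounded recovery (BR).** Exit and Recover take a bounded number of steps.

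The step bounds may depend on $n$. The lower bound assumes only ME and SF.

### 2.3 Performance measures

In the *distributed shared memory* (DSM) model, each variable lies in the module of one process, and an access by any other process is an RMR.

For the *cache-coherent* (CC) model we follow [5, 12]. A read leaves a copy in the reader's cache. Any other instruction is an RMR and invalidates all copies. A read is an RMR if the reader has no valid copy. A failure empties the cache of the failed process. Local computation is free in both models.

The following notions are from [7]. The *consequence interval* of a failure starts with the failure and lasts until all super-passages that began before it have completed. The *failure-density* $F$ of a super-passage is the number of failures whose consequence intervals overlap it. Its *point contention* $c$ is the largest number of super-passages in progress at one moment during it.

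Write $f^{(i)}$ for the $i$-fold iterate of $f$. For $k\ge1$ define
$$A_0(k)=k+1,\qquad A_j(k)=A_{j-1}^{(k)}(k),\qquad \alpha(x)=\min\{j\ge1: A_j(j)\ge x\}.$$
Thus $A_1(k)=2k$ and $A_2(k)=k2^k$. Replacing $x$ by a fixed polynomial in $x$ increases $\ell(x)$ by at most a constant factor and $\alpha(x)$ by at most an additive constant.

We write $\mathrm{code}$ for an injection from pairs, or from triples, of non-negative integers to positive integers. We enumerate tuples in order of their largest entry. Hence pairs and triples with entries at most $x$ have codes at most $(x+1)^2$ and $(x+1)^3$, respectively.

## 3 Building Blocks

### 3.1 Resuming after a failure

After each instruction, a process saves its program counter and local variables in its own persistent memory. It writes a fresh constant-size frame, linked to the frame of the calling procedure, and installs it with one write. A spin loop counts as one instruction. Saving costs $O(1)$ RMRs per instruction in the CC model and none in the DSM model.

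After a failure, the process reloads its state and repeats the interrupted instruction. There are two exceptions:

- An interrupted FAS in our pseudocode is not repeated. It returns the special value `lost`, whether or not it took effect.
- Calls to the lock of [12] are treated as described in Section 3.3.

Repetition is harmless in our code. Of several repeated reads, only the last is used. We never use the response of a CAS, and a variable modified by CAS never returns to an earlier value, so a repeated CAS has no effect. Finally, no other process writes a variable while a write to it is being repeated. This is either evident from the code or follows, by induction on time, from the exclusion properties proved below. We therefore regard each of these instructions as executed once.

### 3.2 Flags

A *flag* is a bit that its owner sets once. Any process may test it or wait for it. In the CC model, waiting is spinning on the bit.

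For the DSM model we use a one-shot form of the wake-up chain of [7], which builds on [9]. The variable `go[p]` is local to $p$, and all other variables are local to the owner. Initially the bits are false and each `state[p]` is `empty`.

```
Set():
  bit ← true; last ← 0
  for j = 1..n:
    CAS(state[j], empty, closed)
    if state[j] = waiting: next[j] ← last; last ← j
  if last ≠ 0: go[last] ← true

Wait(), by process p:
  CAS(state[p], empty, waiting)
  if state[p] = closed: return
  await go[p]
  if next[p] ≠ 0: go[next[p]] ← true
```

**Proposition 3.1.** *Each flag operation costs $O(1)$ RMRs per passage, and Set takes a bounded number of steps. Wait returns only after the bit is set. Under the hypotheses of SF, if the bit is set then every Wait returns.*

*Proof.* The CC case is immediate. In the DSM case, both loops access only local variables. Each `state[j]` changes once. The owner sets the bit, links exactly the processes whose state is `waiting`, and then wakes the first of them. Each of these wakes the next without further waiting. All other callers find their state `closed`. ∎

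### 3.3 A lock with unboundedly many ports

A process accesses a *ported* lock through a port, which must be its own from the start of the acquisition to the end of the release. We use the following result.

**Fact 3.2** (Jayanti, Jayanti and Joshi [12, Section 3]). *For every $d$ there is a $d$-ported recoverable lock from read, write and FAS, for both models. It satisfies ME, and it is starvation-free in histories with finitely many failures. A release costs $O(1)$ RMRs. An acquisition costs $O(1)$ RMRs if the caller has not failed earlier in its super-passage of this lock, and $O(d)$ RMRs per passage otherwise.*

We treat each acquisition or release of such a lock as one instruction. An interrupted acquisition is restarted. An interrupted release is redone by acquiring and releasing again. The lock is unaware of failures at other times, because the caller's state is restored.

**Lemma 3.3.** *There is a lock with ports $1,2,3,\dots$ in which port $x$ costs $O(\ell(x))$ RMRs per passage. It satisfies ME, and it is starvation-free if finitely many failures occur inside it.*

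*Proof.* We use an arbitration tree, as in [8, 12]. Take nodes $v_2,v_3,\dots$, with $v_2$ as the root. The two children of $v_d$ are $v_{d+1}$ and the root of a complete $d$-ary tree of height $d$. Assign port $x$ to its own leaf in the tree with $d=\ell(x)$.

Each inner node is a lock from Fact 3.2 with one port per child. A process acquires the nodes above its leaf from the bottom up and releases them from the top down. It uses a port of a node only while it holds the corresponding child. Hence ports are exclusive, and the root provides ME.

Suppose that some process waits forever, and take a node closest to the root at which this happens. Every holder of this node passes the higher nodes and eventually releases it. This contradicts Fact 3.2.

The path of port $x$ has $O(\ell(x))$ nodes, each of degree at most $\ell(x)$. A passage redoes at most one node operation, at cost $O(\ell(x))$. Every other node operation costs $O(1)$. ∎

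## 4 A Recoverable Labeler

A *labeler* gives its participants distinct small labels. Each participant calls it once. A label consists of a *track* and a *position* on that track. A call costs $O(1)$ RMRs unless the caller itself fails during the call.

### 4.1 Implementation

A labeler has arrays `Tail[1..]` and `Spare[1..]`, initially $\bot$, a counter `Count`, initially 1, and its own `Lock` from Lemma 3.3. Each participant $u$ has a flag `ready` and the fields used below. A participant is *damaged* once it has received `lost` at line L2.

```
Label(), by participant u; "record" writes u.queue, u.track, u.pos, u.prev
L1   i ← 1
L2   v ← FAS(Tail[i], u)
L3   if v = lost:
L4       CAS(Spare[i], ⊥, u)
L5       if Spare[i] ≠ u: i ← i+1; go to L2
L6       record (0, (i,0), 0, ⊥)
L7   else if v = ⊥: record (i, (i,1), 0, ⊥)
L8   else:
L9       v.ready.Wait()
L10      if v.queue = i: record (i, v.track, v.pos+1, v)
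L11      else: record (i, (i, v.serial), 0, ⊥)
L12  if u is damaged:
L13      Lock.Acquire(code(u.track))
L14      u.serial ← Count+1; Count ← u.serial
L15      Lock.Release(code(u.track))
L16  u.ready.Set(); return (u.track, u.pos, u.prev)
```

A participant normally continues the track of its predecessor. A damaged participant obtains a track elsewhere and uses it as a port to draw a serial number. That one number names a new track in each queue that the participant abandoned.

### 4.2 Correctness proof and complexity analysis

**Lemma 4.1.** *The members of a track have distinct positions $0,1,2,\dots$, and the field prev of each member after the first is the preceding member. For $d\ge2$, the members of track $(i,d)$ perform consecutive FAS instructions on Tail[i]. These directly follow a FAS whose response was lost by the participant with serial number $d$.*

*Proof.* We use induction on time, and show also that serial numbers are distinct.

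A participant applies FAS to `Tail[i]` at most once. So each value is returned from `Tail[i]` at most once. Track $(i,0)$ is started only by the winner of `Spare[i]`, and track $(i,1)$ only by the participant that receives $\bot$.

If line L11 is executed, then $v$ lost the response of its FAS on `Tail[i]`, so $v$ has a serial number $d\ge2$. Only the participant that received $v$ from `Tail[i]` starts track $(i,d)$. Likewise, a member $v$ can be followed on its track only by the participant that receives $v$ from `Tail[v.queue]`. This gives the stated structure.

A member executes L13–L15 after the preceding member is ready and before it is ready itself. Thus the ports of `Lock` are exclusive, and L14 produces distinct numbers. ∎

**Lemma 4.2.** *Suppose that, up to some moment, a labeler has had $k$ participants, of which $f$ are damaged. The following hold up to that moment.*

*(a) Both coordinates of each track are at most $f+1$, and each position is less than $k$.*

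*(b) An undamaged call costs $O(1)$ RMRs per passage, and a damaged call costs $O(\ell(f))$.*

*Moreover, under the hypotheses of SF, if finitely many failures occur inside the labeler then every call returns.*

*Proof.* (a) A participant reaches index $i$ only if `Spare[1]`, …, `Spare[i−1]` hold distinct damaged participants. Serial numbers are at most $f+1$. The bound on positions follows from Lemma 4.1.

(b) The value `lost` is received at most once per passage, on resumption. So all lines other than L13 and L15 cost $O(1)$ per passage. Those two lines use a port at most $(f+2)^2$, and Lemma 3.3 applies.

For termination, note that nobody is blocked forever in `Lock`, by Lemma 3.3. Suppose that some participants are blocked forever at L9. Choose one with the largest index $i$, and among these the one with the earliest FAS on `Tail[i]`. The participant $v$ that it awaits applied FAS to `Tail[i]` earlier, and the final index of $v$ is at least $i$. So $v$ is not blocked forever, and it sets its flag. This is a contradiction. ∎

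## 5 An Optimally Adaptive Recoverable Lock

### 5.1 The main idea

Processes wait for the critical section in a queue, each behind its predecessor, as in [6]. They join this queue under a lock `Gate` from Lemma 3.3. The task is therefore to find a small port of `Gate` quickly.

The difficulty is that a slow process may meet a long succession of competitors even when the point contention is small. We control this with a clock that advances once per critical section. The clock helps in two ways.

1. Processes that were present when the clock showed $b$ were present together. A labeler reserved for them therefore gives small labels.
2. A process with such a label can write its name in a cell of its own. Lock holders inspect the cells on a fixed schedule. A holder that finds a name stops the clock until the named process has joined the queue.

Once a process knows that the clock can advance only a little further, it can combine a label with the clock value modulo a small number to get a port. Older processes are rarer, so their cells can be inspected more times. This leads to an Ackermann recursion.

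An initial filter ensures that the number of processes competing in this way is at most polynomial in $F$.

### 5.2 The execution flow

An *attempt* is one execution of lines E1–X1 below, possibly spread over several passages. It has a unique identifier $u$ and two flags, `queued` and `done`. A process that fails in Exit finishes its attempt in Recover and then starts a new one. Each attempt lies within one super-passage.

The counters `Gen` and `Clock` start at 0. The objects `Filter[g]` and `Lab[T,h,b]` are labelers. `Last` and all entries of `ByName`, `ByTrack`, `Cell` and `Slot` start at $\bot$.

```
Recover, if the process has an unfinished attempt u:
R1   if u has saved a value g at E1: CAS(Gen, g, g+1)
R2   if u has begun Exit: finish X1

Enter, by process p: resume the unfinished attempt, or else start a new one
E1   g ← Gen
E2   (track, pos, prev) ← Filter[g].Label()
E3   if prev ≠ ⊥: prev.done.Wait()
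E4   ByName[p] ← u; ByTrack[g, code(track)] ← u
E5   port ← GetPort()
E6   Gate.Acquire(port); pred ← Last; Last ← u; Gate.Release(port)
E7   u.queued.Set()
E8   if pred ≠ ⊥: pred.done.Wait()
E9   t ← Clock
E10  for each location scheduled for tick t:
         read v from it; if v ≠ ⊥: v.queued.Wait()
E11  Clock ← t+1

Exit:
X1   save that u has begun Exit; u.done.Set(); end the attempt
```

We call $g$ the *generation* of $u$. An attempt is *admitted* from the time it passes E3 until it is done. The execution of E9–E11 that reads $t$ is *tick $t$*.

GetPort runs in rounds $T=2,4,8,\dots$. Let $R_T=(T^T+2)^3$. Let $K_T$ be the least integer $K\ge T$ with
$$18(T+1)(K+1)R_T\le 2^{K-T}.\tag{1}$$
Then $K_T=O(T\log T)$. In a call Tighten$(j,k)$ we write $k_0=k$ and, if $j\ge1$, $k_i=A_{j-1}^{(i)}(k)$.

```
GetPort():
  for T = 2, 4, 8, ... with K = K_T:
      for y = 1..T:                                    // probing
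          v ← Slot[T,y]
          if v = ⊥ or v.queued is set: Take(Slot[T,y], v)
      Claim(first); Tighten(T, K); Claim(second)

Take(slot, v):
  CAS(slot, v, u)
  if slot = u: leave GetPort, returning the port of this slot

Rank(h, b):
  (track, pos, prev) ← Lab[T,h,b].Label(); r ← code(track, pos)
  if r > R_T: abandon this round and start the next
  return r

Claim(h):
  b ← Clock; r ← Rank(h, b)
  let slot denote Slot[T, h, b mod 2^(K+1), r]
  loop:
      v ← slot; if v ≠ ⊥: v.queued.Wait()
      if Clock ≥ b + 2^(K+1): return
      Take(slot, v)

Post(h, k):
  b ← 2^k · floor(Clock / 2^k); r ← Rank(h, b)
  Cell[T,h,b,r] ← u; return b

Tighten(j, k):
  if j = 0: Post(down_0, k); return
  b ← Post(up_j, k); t ← Clock
  i ← the largest i < k such that i = 0 or b + 2^(k_i) ≤ t
  Tighten(j−1, k_i)
  Post(down_j, k_i)
```

The tags `first`, `second`, `up_j` and `down_j` are distinct, so an attempt calls each labeler at most once. In Rank, the track and position are encoded as a triple. We call $b$ the *anchor* of the call.

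Round $T$ has $T+2^{K_T+2}R_T=T^{O(T)}$ slots. We number all slots consecutively, round by round, and use these numbers as ports of `Gate`. By Lemma 3.3, a port from round $T$ costs $O(T)$ RMRs.

### 5.3 The inspection schedule

Tick $t$ inspects at most three locations. Locations with a negative index are skipped.

1. It inspects `ByName`$[1+(t\bmod n)]$.
2. Let $2^\nu$ be the largest power of two dividing $t+1$. If $\nu=\mathrm{code}(d,\tau)$, the tick reads `Gen` and inspects `ByTrack`$[\mathit{Gen}-d,\tau]$.
3. It inspects the cell specified by the *lane* that owns $t$.

A lane of period $2^k$ owns one residue class modulo $2^k$. For each round $T$, each $k\ge K_T$ and each $1\le r\le R_T$, there are the following lanes of period $2^k$. The numbers $k_i$ are those of Tighten$(j,k)$.

- There is an *up lane* for each $1\le j\le T$ and $1\le i<k$. At tick $t$ it inspects
$$\mathit{Cell}\big[T,\ \mathrm{up}_j,\ 2^k\lfloor t/2^k\rfloor-2^{k_i},\ r\big].$$
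- There is a *down lane* for each $0\le j\le T$, $0\le i<k$ and $0\le e<8$, where $i=0$ if $j=0$. At tick $t$ it inspects $\mathit{Cell}[T,\mathrm{down}_j,b,r]$. Here $b$ is the largest multiple of $2^{k_i}$ with $b\le t$ and $b/2^{k_i}\equiv e\pmod 8$.

**Proposition 5.1.** *The lanes can be given pairwise disjoint residue classes.*

*Proof.* Round $T$ has at most $9(T+1)kR_T$ lanes of period $2^k$. Since $\sum_{k\ge K}k2^{-k}=(K+1)2^{1-K}$, inequality (1) bounds their total density by $2^{-T}$. The density over all rounds is therefore less than 1.

There are finitely many lanes of each period, since $K_T\ge T$. Process the lanes in order of period. When a lane of period $2^k$ is reached, the owned ticks form a union of classes modulo $2^k$ of density less than 1. Give the lane the class of the least unowned tick. ∎

Under this rule, tick $t$ belongs to one of the first $t+1$ lanes. Its lane can thus be computed locally.

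### 5.4 Correctness proof

**Theorem 5.2.** *The lock satisfies ME, BCSR, BE and BR.*

*Proof.* A slot that holds $u$ changes only after $u$ is queued, hence after $u$ has released `Gate`. So the ports of `Gate` are exclusive, and E6 arranges the attempts in a sequence. An attempt passes E8 only when all earlier attempts in this sequence are done. It never returns to CS after beginning Exit. This proves ME, and shows that ticks are executed one at a time.

After a failure in CS, the saved state is past E11, so Enter returns at once. Recover and Exit contain no waiting. ∎

Fix a history. Attempt $u$ *has slack $D$* at a given moment if, from then until $u$ is queued, `Clock` exceeds its value at that moment by at most $D$. Slack $D$ at one moment implies slack $D$ at every later moment.

**Proposition 5.3.** *Suppose that $u$ writes itself to an entry of ByName, ByTrack or Cell while Clock $=t_0$. If tick $t>t_0$ is to inspect that entry, then Clock $\le t$ until $u$ is queued. In particular, $u$ has slack $n$ after E4.*

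*Proof.* The entry is not overwritten before $u$ is done. For `ByName` this is clear. For `ByTrack` it follows from Lemma 4.1 and line E3. For `Cell` it follows because labels are distinct. Tick $t$ begins after the write, so it finds $u$ and waits. Finally, one of any $n$ consecutive ticks inspects `ByName[p]`. ∎

**Lemma 5.4.** *The loop in Claim has at most three iterations.*

*Proof.* An attempt takes at most one slot, so the values of a slot never recur. Suppose that the CAS of $u$ fails in its first two iterations. The value $v$ read in the second iteration was installed after the first read. Some attempt $w$ then replaced $v$.

Before doing so, $w$ read $v$ and then checked the clock. This check came after $u$ read its anchor $b$. Hence the anchor $b_w$ of $w$ satisfies $b<b_w+2^{K+1}$.

The two attempts use the same slot. So they have the same rank $r$, and $b_w\equiv b\pmod{2^{K+1}}$. Equal anchors would give different ranks. Therefore $b_w\ge b+2^{K+1}$. The clock has already reached $b_w$, so $u$ returns in its third iteration. ∎

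Let $\kappa$ be the largest number of simultaneously admitted attempts during $u$.

**Lemma 5.5.** *If $u$ reaches a round $T\ge\kappa$, then it obtains a port while probing in that round.*

*Proof.* During an unsuccessful probe of `Slot[T,y]`, there is a moment at which the slot holds another attempt that is not queued. This is the moment of the negative flag test, or the moment just after an intervening successful CAS. Choose such a moment, and say that the prober *passes $y$* then.

Suppose that $u$ passes $1,\dots,T$. We show, for $y=T,\dots,0$, that at some moment during $u$ there is a set $S_y\ni u$ of $T-y+1$ admitted, unqueued attempts that have passed $1,\dots,y$.

Take $S_T=\{u\}$. Given $S_y$ with $y\ge1$, consider the last moment at which one of its members passes $y$. This moment lies within $u$, and all members are then admitted and unqueued. The holder of slot $y$ at that moment has passed $1,\dots,y-1$ but never passes $y$. Adding it gives $S_{y-1}$.

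Thus $\kappa\ge|S_0|=T+1$, a contradiction. ∎

**Theorem 5.6.** *The lock satisfies SF.*

*Proof.* Suppose that an admitted attempt $u$ is never queued. By Proposition 5.3 the clock is bounded. Hence there are finitely many super-passages, and finitely many failures in them. All labeler calls and `Gate` calls therefore return, by Lemmas 4.2 and 3.3. So every attempt that takes a slot becomes queued, and all waits in Claim end. By Lemmas 5.4 and 5.5, $u$ obtains a port no later than the first round $T\ge n$. This is a contradiction.

Thus every admitted attempt is queued. Only admitted attempts are awaited at E10, so these waits end. By induction along the sequence formed at E6, every admitted attempt completes.

If a failure occurs inside `Filter[g]`, then `Gen` eventually exceeds $g$ because of R1. In that case `Filter[g]` has finitely many participants. So in every case finitely many failures occur inside it, and its calls return. By induction on its position, every member of a track is admitted.

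Hence all attempts complete. So does the passage that follows the last failure of a super-passage. ∎

### 5.5 Complexity analysis

Fix an attempt $u$ of generation $g$. Let $c$ and $F$ be the parameters of its super-passage, and let $m=\min\{c,F\}$. A failure *counts* if it is one of the $F$ failures. The definition of a consequence interval gives the following rule.

> $(*)$ If an attempt $w$ overlaps $u$, then every failure that occurs during $w$ and before the end of $u$ counts.

**Lemma 5.7.** *The following hold from line E1 of $u$ until $u$ ends.*

*(a) Gen $\le g+F$.*

*(b) Filter[g] has at most $m$ damaged participants.*

*Moreover:*

*(c) $\kappa\le\min\{c,(F+3)^3\}$.*

*(d) After E4, $u$ has slack $2^{(F+3)^5}$.*

*Proof.* (a) Each increment of `Gen` is made by a different attempt, which has failed before making it. For increments during $u$, these failures count by $(*)$.

(b) Suppose that there is a damaged participant. It executed R1 before receiving `lost`, so `Gen` has left the value $g$. Let $z$ be the moment at which this happened. It lies within $u$. Every damaged participant read $g$ before $z$ and received `lost` after $z$. All of them are thus in progress at $z$, so there are at most $c$. Each has a failure that counts by $(*)$, so there are at most $F$.

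(c) Clearly $\kappa\le c$. Consider the attempts admitted at some moment during $u$. By Lemma 4.1 and E3, no two have the same generation and track.

Let $w$ be one with the least generation $g_0$. If $g_0<g'<\mathit{Gen}$, then the attempt that advanced `Gen` from $g'$ read $g'$ after $w$ began, and failed afterwards. That failure counts. So at most $F+2$ generations are represented.

An attempt on a track $(i,d)$ has itself failed at least $i-1$ times. Hence $i\le F+1$.

Now fix a generation and an index $i$, and consider the admitted attempts on tracks $(i,d)$ with $d\ge2$. Let $w$ be the first of them to have applied FAS to `Tail[i]`. By Lemma 4.1, the track of each other one begins with a lost FAS that came after the FAS of $w$. The corresponding failures are distinct and occur during $w$, so they count. Including $d=0$ and $d=1$, there are at most $F+3$ attempts for this generation and index. Multiplying the three bounds proves (c).

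(d) By (b) and Lemma 4.2, the code $\tau$ of the track of $u$ is at most $(F+2)^2$. For $d\le F$ we have $\mathrm{code}(d,\tau)<(F+3)^4$. So the pair $(d,\tau)$ is scheduled in every window of $2^{(F+3)^4}$ consecutive ticks.

Suppose that $F+1$ such windows are executed after E4 and before $u$ is queued. By (a), `Gen` is constant during one of them, with a value $g+d$ where $d\le F$. A tick in that window inspects `ByTrack`$[g,\tau]$ and cannot finish before $u$ is queued. This is a contradiction. So $u$ has slack $(F+1)2^{(F+3)^4}\le2^{(F+3)^5}$. ∎

**Lemma 5.8.** *While $u$ is calling Lab[T,h,b], that labeler has had at most $\kappa$ participants. Consequently, $u$ abandons no round with $T^T\ge\kappa$.*

*Proof.* For an attempt $w$, let $s_w$ be the clock value at its admission, and call $\mathit{Clock}-s_w$ its *age*. We first show that every anchor used by $w$ is at least $s_w$.

This is clear in Claim. It holds in Post$(h,k)$ if the age is at least $2^k$. So it suffices to show that Tighten$(j,k)$ is always called at age at least $2^k$. For the outermost call, this holds because the first Claim has returned. For the recursive call, either $k_i=k$, or the age is at least $t-b\ge2^{k_i}$.

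Thus each participant of `Lab[T,h,b]` was admitted before the clock exceeded $b$. It has also read a clock value at least $b$, so its own tick is numbered at least $b$. It cannot be done before the clock exceeds $b$.

If the clock still equals $b$, then all participants so far are admitted now. Otherwise all of them, including $u$, were admitted just before the clock became $b+1$. In both cases there are at most $\kappa$ of them. By Lemma 4.2, the rank of $u$ is at most $(\kappa+2)^3$, which is at most $R_T$ when $T^T\ge\kappa$. ∎

**Lemma 5.9.** *If $u$ calls Tighten$(j,k)$ with slack $2\cdot2^{A_j(k)}$ and the call returns, then $u$ has slack $2^k$ on return.*

*Proof.* We begin with the final Post of the call, taking $i=0$ if $j=0$. Put $x=2^{k_i}\ge2^k$. We claim that slack $4x$ before this Post gives slack $2^k$ after it.

Let $b'$ be its anchor. The clock value that it reads is less than $b'+x$. So the clock value $t_0$ at its write satisfies $b'\le t_0<b'+5x$. Consider the down lane with parameters $T,k,r,j,i$ and $e=(b'/x)\bmod8$. It inspects the cell of $u$ at each of its ticks in $[b',b'+8x)$. One of these lies in $(t_0,t_0+2^k]$. Proposition 5.3 proves the claim.

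We now use induction on $j$. For $j=0$, the assumed slack is $4\cdot2^k$, and the claim applies.

Let $j\ge1$, and let $b,t,i$ be the values computed in the call. We show that $u$ has slack $2\cdot2^{k_{i+1}}$ when it reads $t$.

- If $i=k-1$, then $k_{i+1}=A_j(k)$, and this is the hypothesis.
- If $i<k-1$, then $b\le t<b+2^{k_{i+1}}$. The up lane with index $i+1$ inspects the cell of $u$ at a tick $t'$ with
$$b+2^{k_{i+1}}\le t'<b+2^{k_{i+1}}+2^k.$$
Hence $t<t'<t+2\cdot2^{k_{i+1}}$. The cell was written before $t$ was read, so Proposition 5.3 applies.

Since $k_{i+1}=A_{j-1}(k_i)$, the recursive call returns with slack $2^{k_i}$. The claim then gives slack $2^k$. ∎

**Theorem 5.10 (optimal dual adaptivity).** *In each of the CC and DSM models there is a deterministic RME algorithm from read, write, CAS and FAS, using unbounded memory, that satisfies ME, SF, BCSR, BE and BR. Every passage of a super-passage with point contention $c$ and failure-density $F$ incurs*
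$$O\big(\ell(\min\{c,F\})+\min\{c,\ \alpha(\min\{F,n\})\}\big)$$
*RMRs.*

*Proof.* The correctness properties are Theorems 5.2 and 5.6. Recover costs $O(1)$. The rest of the passage belongs to one attempt $u$.

Let $a=\alpha(\min\{n,(F+3)^5\})$, so that $a\le\alpha(\min\{F,n\})+O(1)$. Suppose that $u$ reaches a round $T\ge\max\{\ell(\kappa),a\}$. By Lemma 5.8, it does not abandon the round. By Proposition 5.3 and Lemma 5.7(d), it has slack $2^{A_T(T)}\le2^{A_T(K_T)}$.

If $u$ reaches the second Claim, it therefore has slack $2^{K_T}$, by Lemma 5.9. The clock test in that Claim is then never satisfied. By Lemma 5.4, $u$ takes a slot.

Together with Lemma 5.5, this shows that the last round $T^*$ of $u$ satisfies
$$T^*=O\big(\min\{\kappa,\max\{\ell(\kappa),a\}\}\big)=O\big(\ell(\kappa)+\min\{c,a\}\big).$$

Round $T$ performs $O(T)$ instructions, flag operations and labeler calls. The sum over all rounds is $O(T^*)$. Each of these costs $O(1)$, except for damaged labeler calls.

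A passage contains at most one damaged call, namely the call in which the process resumed. By Lemmas 4.2, 5.7(b) and 5.8, it costs $O(\ell(m)+\ell(\kappa))$. `Gate` costs $O(T^*)$, and the remaining lines cost $O(1)$. Finally, $\ell(\kappa)=O(\ell(m))$ by Lemma 5.7(c). ∎

## 6 Fairness

The *doorway* of our lock is the part of Enter up to and including the first FAS. It has bounded length.

The CI-FCFS property of [7] concerns two failure-free super-passages, of processes $p$ and $q$. Suppose that the one of $p$ overlaps no consequence interval, and that $p$ finishes its doorway before $q$ starts its own. Then $q$ must not enter CS before $p$ starts Exit.

**Theorem 6.1.** *The lock satisfies CI-FCFS.*

*Proof.* Let $u$ and $w$ be the attempts of $p$ and $q$. Suppose that $w$ enters CS before $u$ starts Exit. Apply Lemma 5.7(a) and (b) to $u$, with $F=0$. Both attempts have the same generation $g$, and `Filter[g]` has no damaged participant during $u$.

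Hence every participant that is ready by then has track $(1,1)$, with positions in the order of the FAS instructions on `Tail[1]`. So $u$ precedes $w$ on this track. By E3, $w$ is admitted only after $u$ is done. This is a contradiction. ∎

## 7 A Matching Lower Bound

Fix a deterministic algorithm from read, write, CAS, FAS and FAI that satisfies ME and SF. Fix one of the two memory models.

Chan and Woelfel [5] hide a step of one process behind steps of others, which then crash. Their construction keeps many processes active at once. We use the same way of hiding a step, but we construct the hidden processes one after another. They are kept as alternatives, and at most two of them occur in any one history.

### 7.1 Definitions

Let $T\ge0$, $Z=2T+16$ and $N=A_Z(Z)$. Suppose that $n\ge N$, and use only $N$ of the processes.

A finite history is *tame* if each process starts at most one super-passage and fails at most once, and at most $T+2$ super-passages are in progress at any time. It is *quiet* if it is tame and ends with no super-passage in progress. A process is *fresh* if it has taken no step.

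Until the end of Proposition 7.3, assume that every passage of every tame history incurs at most $T$ RMRs.

Let $\mathrm{home}(p)$ be the module of $p$ in the DSM model, and the empty set in the CC model. We call certain steps *charged*:

- In the DSM model, a step is charged if it accesses a variable outside the home of the process.
- In the CC model, every access is charged, except a read that returns the same value as the previous read of that variable by the same process.

Every charged step is an RMR. Whether a step is charged depends only on the steps and responses of its own process. The first access by a process to any variable outside its home is charged.

**Definition.** Let $H$ be quiet. An *ensemble over $H$ of level $k$ and width $w\in\{1,2\}$* consists of:

- disjoint sets of *ghosts* and *helpers*, all fresh in $H$;
- an extension $HE_S$ for every set $S$ of at most $w$ ghosts;
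- pairwise disjoint sets of variables $X_g$, one for each ghost $g$.

They must satisfy the following conditions.

1. Only the helpers and the members of $S$ take steps in $E_S$. Each helper executes one complete super-passage, with at most one failure. At most $k$ helpers are in progress at any time.
2. A ghost $g$ takes the same steps, with the same responses, in all $E_S$ with $g\in S$. It does not fail or begin Exit, and exactly $k$ of its steps are charged.
3. After $HE_S$, a variable in $X_g$ with $g\in S$ has the same value as after $HE_{\{g\}}$. Every other variable has the same value as after $HE_\emptyset$.
4. Let $U_p$ be the set of variables outside $\mathrm{home}(p)$ that $p$ accesses in at least one $E_S$. Then $|U_p|\le Z$. For each ghost, $\mathrm{home}(g)\subseteq X_g\subseteq\mathrm{home}(g)\cup U_g$.

The *size* of an ensemble is its number of ghosts. Discarding ghosts preserves all conditions. We only use $k+w\le T+2$. Hence every $HE_S$ is tame, and $HE_\emptyset$ is quiet.

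### 7.2 The construction

**Lemma 7.1.** *Let $k\le T$. Suppose that, for every $M$ and every quiet history, any $P(M)$ fresh processes suffice for an ensemble of level $k$, width 1 and size $M$. Put*
$$\psi(x)=x+P(Zx+1)+Z(Zx+1).$$
*Then, over every quiet history, any $\psi^{(M)}(0)$ fresh processes suffice for an ensemble of level $k$, width 2 and size $M$.*

*Proof.* We use induction on $M$. The case $M=0$ is trivial. Let $x=\psi^{(M)}(0)$, and suppose that $\psi(x)$ fresh processes are given.

Use $P(Zx+1)$ of them to build an ensemble $(E^1_S)$ over $H$ of width 1 and size $Zx+1$. Set aside every further process whose home meets $U_g$ for one of its ghosts $g$. There are at most $Z(Zx+1)$ such processes. From $x$ of the remaining ones, build an ensemble $(E^2_S)$ over $HE^1_\emptyset$ of width 2 and size $M$.

The homes of these $x$ processes meet no set $X_g$ of the first ensemble. Their sets $U_p$ contain at most $Zx$ variables in total. So some ghost $g$ of the first ensemble has a set $X_g$ that is accessed in no $E^2_S$. By condition 4, this set is also disjoint from the sets $X_h$ of the second ensemble.

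Add $g$ to the ghosts of the second ensemble, keep the helpers of both, and put
$$E_S=E^1_{S\cap\{g\}}\,E^2_{S\setminus\{g\}}.$$
The presence of $g$ changes the memory only within $X_g$. So the second part runs identically with and without $g$. The two groups of helpers do not overlap in time. Conditions 1–4 follow from those of the two ensembles. ∎

**Lemma 7.2.** *Let $k\le T$, $M\ge1$ and $M'=Z\big(4M(M+Z+1)+1\big)$. An ensemble of level $k$, width 2 and size $M'$ yields an ensemble of level $k+1$, width 1 and size $M$. The new ensemble is over the same history and uses no new processes.*

*Proof.* Run each ghost $g$ alone after $HE_{\{g\}}$ until it is in CS or its next step would be charged. By SF this takes finitely many steps, which we denote by $\sigma_g$. These steps modify only $\mathrm{home}(g)$ and access only $\mathrm{home}(g)\cup U_g$.

If $g$ is not in CS, let $x_g$ be the variable of its pending step. Let $Y_g$ consist of $U_g$, together with $x_g$ if it is defined. By condition 2, $|Y_g|\le k+1$.

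Join two ghosts $g\ne h$ by an edge if $Y_g\cap X_h\ne\emptyset$ or $Y_h\cap X_g\ne\emptyset$. The sets $X_h$ are disjoint, so there are at most $(k+1)M'$ edges. By Turán's theorem there is an independent set of size at least $M'/(2k+3)\ge M'/Z$. Keep only these ghosts.

Append to each $E_S$ the steps $\sigma_g$ for $g\in S$. By independence and condition 3, the responses are those of the solo runs. The result is again an ensemble, which we still denote by $(E_S)$.

Any two ghosts occur together in some history. So by ME, at most one ghost is in CS. Discard it. At least $4M(M+Z+1)$ ghosts remain.

*Case 1: the variables $x_g$ take at least $M$ different values.* Keep $M$ ghosts with different variables. Append the pending step of $g$ to $E_{\{g\}}$, and add $x_g$ to $X_g$. By independence these sets stay disjoint. This is the required ensemble.

*Case 2: otherwise.* At least $4(M+Z+1)$ ghosts have the same variable $x$. By independence, $x$ lies in none of their sets $X_g$. Let $v$ be its value after $HE_\emptyset$.

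Classify the pending steps by the four rows of the table below. At least $M+Z+1$ ghosts fall in the same row. Keep only these, and choose one of them, $q$, to become a helper. For each other ghost $g$, the table defines two sequences of pending steps.

| Pending step, applied to the value $v$ | $\pi_g$ | $\pi_\emptyset$ |
|---|---|---|
| leaves $x$ unchanged | $g$ | empty |
| CAS that changes $x$ | $q$, then $g$ | $q$ |
| write or FAS that changes $x$ | $g$, then $q$ | $q$ |
| FAI that changes $x$ | $g$ | $q$ |

In each row, both sequences leave the same value in $x$. The step of $g$ is charged: in the first row it has the response of the solo run, and in the other rows it is a non-read outside its home.

After $HE_{\{q\}}\pi_\emptyset$, let $q$ fail and then run alone until its super-passage completes. By SF this run $\rho$ is finite. Put
$$E'_\emptyset=E_{\{q\}}\ \pi_\emptyset\ \mathrm{fail}(q)\ \rho.$$
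The history $HE'_\emptyset$ is tame, and $q$ has two passages in it. So $q$ accesses at most $2T$ variables outside its home. Even with $x$ added, these are at most $Z$ variables.

Discard the ghosts $g$ for which $X_g$ contains one of these variables. At least $M$ ghosts remain. For each of them put
$$E'_{\{g\}}=E_{\{q,g\}}\ \pi_g\ \mathrm{fail}(q)\ \rho.$$
Just after the failure, $q$ has the same private state in both histories, and the memories differ only within $X_g$. The run $\rho$ does not access $X_g$, so it is valid in both. This also gives condition 3, with the sets $X_g$ unchanged.

There is one more helper, and each ghost has one more charged step. So conditions 1 and 2 hold at level $k+1$. Condition 4 holds for $q$ by the count above, and for the ghosts because $k+1\le Z$. ∎

**Proposition 7.3.** *For every $T\ge0$ with $n\ge A_{2T+16}(2T+16)$, some tame history has a passage with more than $T$ RMRs.*

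*Proof.* Suppose not, so that the two lemmas apply. Any $P_0(M)=M$ fresh processes form an ensemble of level 0, with empty $E_S$ and $X_g=\mathrm{home}(g)$.

For $k\le T$, let $\psi_k$ be the function of Lemma 7.1 for $P_k$. By the two lemmas,
$$P_{k+1}(M)=\psi_k^{(M')}(0)$$
fresh processes suffice for level $k+1$, width 1 and size $M$. All these functions are non-decreasing.

We show that $P_k(M)\le A_{2k+2}(M)$ for $M\ge Z$. This is clear for $k=0$. Assume it for $k$, and put $j=2k+2$. For $x\ge Z\ge16$, both $Zx+1$ and $x+Z(Zx+1)$ are at most $x2^x\le A_j(x)$. Hence
$$\psi_k(x)\le 2A_j^{(2)}(x)\le A_j^{(3)}(x).$$
For $M\ge Z$ we also have $3M'\le3M(8M^2+4M+1)\le M2^M$. Therefore
$$P_{k+1}(M)\le A_j^{(3M')}(M)\le A_{j+1}(3M')\le A_{j+1}^{(2)}(M)\le A_{j+2}(M).$$

In particular, $P_{T+1}(Z)\le A_{2T+4}(Z)\le N$. So there is a non-empty ensemble of level $T+1$ and width 1 over the empty history. Any of its ghosts incurs $T+1$ RMRs in one passage of a tame history. This is a contradiction. ∎

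### 7.3 The bound

**Theorem 7.4.** *There are absolute constants $\varepsilon,C>0$ with the following property. Consider any deterministic $n$-process algorithm from read, write, CAS, FAS and FAI that satisfies ME and SF, in the CC or the DSM model. Let $1\le c\le n$ and $F\ge0$. Then some history with at most $F$ failures and at most $c$ simultaneous super-passages contains a passage with at least $\varepsilon\,\Phi(c,F,n)-C$ RMRs.*

*Proof.* Let $a=\alpha(\min\{F,n\})$ and $T=\min\{c-2,\lfloor(a-17)/2\rfloor\}$. If $T\ge0$, then $2T+16<a$, so $A_{2T+16}(2T+16)<\min\{F,n\}$. Tame histories then respect both limits, and Proposition 7.3 gives a passage with more than $T$ RMRs. If $T<0$, then $\min\{c,a\}=O(1)$. In either case we obtain the lower bound $\tfrac12\min\{c,a\}-O(1)$.

For the other term we use Chan and Woelfel [5, Theorem 1 and Section 3.1]. They show, in both models, that every $m$-process RME algorithm from these primitives has a history with the following properties. Each process starts at most one super-passage and fails at most once, and some process incurs $\Omega(\log m/\log\log m)$ RMRs without failing.

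Apply this to $m=\min\{c,F\}$ of our processes; small $m$ is absorbed in $C$. In the DSM model, assign the unused modules to one of these processes, which can only lower the RMR counts. This gives the lower bound $\Omega(\ell(m))-O(1)$.

The larger of the two lower bounds is at least their average. ∎

## 8 Related Work

Golab and Ramaraju [10] formulated the RME problem. Golab and Hendler [8] introduced arbitration trees of non-constant degree for it. Jayanti, Jayanti and Joshi [12] obtained $O(\ell(n))$ RMRs in both models. Those trees exploit the fact that a passage needs only one expensive recovery, and we use the same accounting for labelers.

Chan and Woelfel proved the matching lower bound [5], and obtained constant amortized cost with unbounded memory [4]. Katzan and Morrison [14] showed that fetch-and-add on long words gives smaller worst-case bounds. Chan, Giakkoupis and Woelfel [3] studied this dependence on word size. Our lower bound does not cover fetch-and-add.

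The closest work is that of Dhoked and Mittal [7]. We take from it the failure measure, the fairness condition, the wake-up chain, and the idea of a FAS-based filter that admits several processes only after failures. The counting in Lemma 5.5 follows their analysis of levels, applied to the familiar method of renaming by probing (see Moir and Anderson [16]).

Moving to a fresh queue after a crash appears in the lock of [13] for system-wide failures. Round-robin inspection of announcements goes back to Herlihy [11]. The recursion in Tighten spends two operations to climb one level of the Ackermann hierarchy. In this respect it resembles the range-query structures of Yao [17] and of Alon and Schieber [1].

For locks without failures, Kim and Anderson [15] ruled out $o(c)$ RMRs from reads, writes and comparison primitives. FAS removes that obstacle when processes are reliable. Proposition 7.3 shows that crashes restore it. The independent-set step in Lemma 7.2 follows Anderson and Kim [2], and the table there is adapted from [5].

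## 9 Conclusions and Future Work

For deterministic recoverable locks from read, write, CAS and FAS with unbounded memory, the optimal RMR complexity is $\Phi(c,F,n)$ up to constants. Adding FAI does not change it.

Our lock allocates new labelers, flags and cells as the history grows. We have not shown that its bound can be combined with memory reclamation such as that of [7]. It would also be useful to know whether the bound can be attained with first-come-first-served order in the presence of failures.
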